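\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\def\cE{\mathbb{E}}
\def\Q{{\mathcal Q}}
\def\sX{{\mathsf X}}
\def\sZ{{\mathsf Z}}
\def\sA{{\mathsf A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Saldi--Y\"uksel--Linder Theorems on Near Optimality of Quantized Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary proof of two theorems of Saldi, Y\"uksel and Linder on replacing the compact action space of a Markov decision process by finer and finer finite nets. The transition probability is weakly continuous. The cost is nonnegative, continuous, and dominated by a continuous weight function with continuous one-step expectation. Under a growth condition on the weight, the discounted value functions converge uniformly on compact sets. Under drift and minorization conditions, the optimal average costs converge. Both theorems are derived from one lemma, which bounds the accumulated quantization loss by a series that decreases to zero by Dini's theorem. The proof uses no tightness argument, no limit theorem in which integrand and measure vary together, and no ergodic theory. One of the original average cost hypotheses turns out to be unnecessary.
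\end{abstract}

\begin{keyword}
Markov decision processes \sep quantization \sep weak continuity \sep Dini's theorem
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In this paper, we revisit the approximation of a Markov decision process (MDP) with a Borel state space and a compact action space by MDPs with finitely many actions. Such a reduction is needed when actions are sent over a channel of finite capacity, and it is the first step of many planning and learning algorithms.

Saldi, Y\"uksel and Linder justified the reduction for weakly continuous transition probabilities and continuous, possibly unbounded, costs controlled by a weight function. They proved convergence of the optimal discounted cost under a growth condition \cite[Theorem~3.2]{SYL}, and of the optimal average cost under drift and minorization conditions \cite[Theorem~4.2]{SYL}. These results also appear as \cite[Theorems~3.16 and 3.22]{SLYbook} and are used in later work on learning \cite{KSY,KYavg}. We prove both at full strength, as Theorems~\ref{thm:disc} and~\ref{thm:avg} below.

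The earlier arguments known to us compare a sequence of models with a limit model. They must therefore pass to the limit in integrals whose integrand and measure both vary. Langen \cite{Lan}, who treated bounded discounted costs, developed a convergence theorem for such integrals, and Kara and Y\"uksel \cite{KYrob} use it to study perturbed kernels. The same kind of limit arises if the mesh is treated as a parameter of the model, in the spirit of \cite{DMS}. In \cite{SYL} the limit is handled by Prohorov's theorem for weighted measures, followed by an induction over the value iterates of all the models and an exchange of limits; see also \cite[Section~2.2]{KSY}. For the average cost, \cite{SYL} repeats this scheme and relies in addition on results of Vega-Amaya \cite{Veg} on Harris recurrence and the average cost optimality equation (ACOE).

Our proof omits all of these steps. We solve a Bellman equation for the original action space only. The loss from quantizing one action is at most a modulus of continuity $\omega_n(z)$, which is continuous in the state $z$ and \emph{decreases} to zero. By Dini's theorem on the action space, the worst-case one-step discounted expectation $L$ preserves these two properties. Hence the bound $\sum_t L^t\omega_n$ on the total loss also decreases to zero. For the average cost, the same construction is combined with a check of the sign of one integral.

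Several ingredients are known. Bounding an approximation error by a one-step Bellman residual is classical \cite{Whi}; see \cite{BMNO} for weighted norms. A norm bound does not suffice here (Example~\ref{ex}), so we keep the residual as a function of the state. Preservation of monotone convergence is the functional counterpart of tightness in the theory of sublinear expectations \cite{DHP}. Subtracting a minorizing measure from the kernel and a constant from the cost is the fixed point approach of \cite{Veg}, and testing a trial value by a sign is familiar from fractional programming \cite{Din}. Our contribution is to combine these ideas through the monotone bound of Lemma~\ref{lem:key}. The proofs of the two theorems use no result from any of these papers.

\emph{Organization:} Section~\ref{sec:mdp} fixes the model and lists the textbook facts that are used. Sections~\ref{sec:disc} and~\ref{sec:avg} treat the discounted and the average cost. Section~\ref{sec:pomdp} recovers the application in \cite{SYL} to partially observed models, and Section~\ref{sec:discussion} contains closing comments.

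\section{Markov Decision Processes}
\label{sec:mdp}

The state space $\sZ$ and the action space $\sA$ are Borel spaces, and $d$ is the metric of $\sA$. The transition probability is $\eta(\,\cdot\,|z,a)$ and the one-stage cost is $c:\sZ\times\sA\to[0,\infty)$. Policies may be randomized and may depend on the history. A policy $\pi$ and an initial state $z$ determine the law of the state-action process $(z_t,a_t)_{t\ge0}$, with expectation $\cE_z^\pi$. For a fixed $\beta\in(0,1)$, the discounted and average costs are
\[
J(\pi,z)=\cE_z^\pi\sum_{t=0}^\infty\beta^tc(z_t,a_t),\qquad
V(\pi,z)=\limsup_{N\to\infty}\frac1N\,\cE_z^\pi\sum_{t=0}^{N-1}c(z_t,a_t).
\]
Their infima over all policies are $J^*(z)$ and $V^*(z)$.

For a measure $\lambda$ on $\sZ$ and a nonnegative kernel $P$ on $\sZ$ given $\sZ\times\sA$, write
\[
\lambda(u)=\int_\sZ u\,d\lambda,\qquad Pu(z,a)=\int_\sZ u(y)\,P(dy|z,a).
\]
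Functions on $\sZ$ are also regarded as functions on $\sZ\times\sA$. The notation $u_n\downarrow u$ means pointwise nonincreasing convergence. Given a continuous $w:\sZ\to[1,\infty)$, let $C_w(\sZ)$ consist of the continuous functions $u$ with $\|u\|_w\coloneqq\sup_\sZ|u|/w<\infty$. It is a Banach space, since division by $w$ maps it isometrically onto the bounded continuous functions.

Besides the contraction principle and the monotone and dominated convergence theorems, we use two facts about a nonempty compact metric space $D$.
\begin{itemize}
\item[(F1)] If $g:\sZ\times D\to\mathbb R$ is continuous, so are $z\mapsto\min_Dg(z,\cdot)$ and $z\mapsto\max_Dg(z,\cdot)$.
\item[(F2)] (Dini's theorem.) If $g_n:D\to\mathbb R$ are continuous and $g_n\downarrow0$, then $\max_Dg_n\downarrow0$.
\end{itemize}
We also use the usual telescoping identity. If $u\in C_w(\sZ)$ and $\cE_z^\pi w(z_t)<\infty$ for all $t$, then $\cE_z^\pi[\eta u(z_t,a_t)]=\cE_z^\pi u(z_{t+1})$. Hence, for $\gamma\in\{\beta,1\}$,
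\begin{equation}\label{eq:tel}
\cE_z^\pi\sum_{t=0}^{N-1}\gamma^tc(z_t,a_t)
=u(z)-\gamma^N\cE_z^\pi u(z_N)+\cE_z^\pi\sum_{t=0}^{N-1}\gamma^t(c+\gamma\eta u-u)(z_t,a_t).
\end{equation}

\subsection{Problem Formulation}

Fix finite sets $\Lambda_n\subset\sA$, $n\ge1$, such that every action is within distance $1/n$ of $\Lambda_n$. Such sets exist when $\sA$ is compact, and they need not be nested. Let MDP$_n$ be the model with actions restricted to $\Lambda_n$, and let $J_n^*$ and $V_n^*$ be its value functions. The problem is to show that $J_n^*\to J^*$ and $V_n^*\to V^*$.

Let $\Q(\Lambda_n)$ be the set of measurable maps $q:\sZ\to\Lambda_n$, called \emph{quantizers}. We identify $q$ with the stationary policy $a_t=q(z_t)$, and say that an inequality holds \emph{along $q$} if it holds at $(z,q(z))$ for every $z$. By definition,
\begin{equation}\label{eq:order}
J^*\le J_n^*\le J(q,\cdot),\qquad V^*\le V_n^*\le V(q,\cdot)\qquad\text{for all }q\in\Q(\Lambda_n).
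\end{equation}
The following example shows why a contraction estimate in norm cannot settle the problem.

\begin{example}\label{ex}
Let $\sZ=\{1,2,\ldots\}$ with every state absorbing, let $\sA=[0,1]$ and $w=1$, and let each $\Lambda_n$ consist of rationals. Put $c(z,a)=\min\{1,z|a-\theta|\}$ with $\theta\in\sA$ irrational. Then $J^*=0$, but $\|J_n^*-J^*\|_w=1/(1-\beta)$ for every $n$.
\end{example}

\section{Near Optimality for the Discounted Cost}
\label{sec:disc}

The hypotheses of this section are those of \cite[Assumption~3.1]{SYL}.

\begin{assumption}\label{as:disc}\leavevmode
\begin{itemize}
\item[(a)] $c$ is continuous and $c\ge0$.
\item[(b)] $\eta$ is weakly continuous: $\eta g$ is continuous on $\sZ\times\sA$ for every bounded continuous $g$.
\item[(c)] The action space is compact.
\item[(d)] For some continuous $w:\sZ\to[1,\infty)$ and some constant $M$, we have $c\le Mw$, and $\eta w$ is finite and continuous. In addition,
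\begin{equation}\label{eq:growth}
\eta w\le\alpha w\quad\text{for some }\alpha\in[1,1/\beta).
\end{equation}
\end{itemize}
\end{assumption}

We begin with a standard observation (cf.\ \cite[Section~8.5]{HL} and \cite[Lemma~3.1]{SYL}).

\begin{lemma}\label{lem:cont}
If $\eta$ is weakly continuous and $\eta w$ is finite and continuous, then $\eta u$ is continuous for every $u\in C_w(\sZ)$.
\end{lemma}

\begin{proof}
The functions $g_\pm=\|u\|_ww\pm u$ are continuous and nonnegative, so $\eta g_\pm=\sup_k\eta(\min\{g_\pm,k\})$ are lower semicontinuous. Subtracting the continuous function $\|u\|_w\eta w$ shows that both $\eta u$ and $-\eta u$ are lower semicontinuous.
\end{proof}

The main result of this section contains \cite[Theorem~3.2]{SYL}.

\begin{theorem}\label{thm:disc}
Under Assumption~\ref{as:disc}, $J_n^*\to J^*$ uniformly on every compact subset of $\sZ$, and in particular pointwise. Moreover, there are $q_n\in\Q(\Lambda_n)$ such that $J(q_n,\cdot)\to J^*$ in the same sense.
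\end{theorem}

The work is done by the next lemma. We state it for a general kernel and a signed cost, so that it also covers the average cost.

\begin{lemma}\label{lem:key}
Let $\sA$ be compact. Let $P$ be a nonnegative kernel such that $Pu$ is continuous for every $u\in C_w(\sZ)$ and $Pw\le\sigma w$ for some $\sigma\in(0,1)$. Let $b:\sZ\times\sA\to\mathbb R$ be continuous, with $|b|/w$ bounded. Then there are $v,u_n\in C_w(\sZ)$ and $q_n\in\Q(\Lambda_n)$ such that $u_n\downarrow v$ and
\begin{align}
b+Pv&\ge v&&\text{on }\sZ\times\sA,\label{eq:sub}\\
b+Pu_n&\le u_n&&\text{along }q_n.\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
By (F1) and $Pw\le\sigma w$, the operators
\[
Tu(z)\coloneqq\min_{a\in\sA}(b+Pu)(z,a),\qquad Lu(z)\coloneqq\max_{a\in\sA}Pu(z,a)
\]
map $C_w(\sZ)$ into itself and are contractions with modulus $\sigma$. Let $v$ be the fixed point of $T$ and put $G=b+Pv$. Then $v(z)=\min_\sA G(z,\cdot)$, which gives \eqref{eq:sub}.

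\emph{The loss in one step.} Define
\[
\omega_n(z)\coloneqq\max\bigl\{|G(z,a)-G(z,a')|:\ a,a'\in\sA,\ d(a,a')\le1/n\bigr\}.
\]
Since $G$ is continuous and $|G|/w$ is bounded, (F1) gives $\omega_n\in C_w(\sZ)$. Since each $G(z,\cdot)$ is uniformly continuous, $\omega_n\downarrow0$. Let $q_n(z)$ be the first minimizer of $G(z,\cdot)$ over $\Lambda_n$, in a fixed enumeration of this finite set; then $q_n$ is measurable. Some point of $\Lambda_n$ is within $1/n$ of a minimizer over $\sA$, so
\begin{equation}\label{eq:loss}
G\le v+\omega_n\quad\text{along }q_n.
\end{equation}

\emph{The accumulated loss.} For any sequence $e_n\in C_w(\sZ)$,
\begin{equation}\label{eq:dini}
e_n\downarrow0\quad\Longrightarrow\quad Le_n\downarrow0.
\end{equation}
Indeed, for fixed $z$ the continuous functions $Pe_n(z,\cdot)$ decrease to zero by dominated convergence, and (F2) applies on $\sA$. Now set
\[
R_n\coloneqq\sum_{t=0}^\infty L^t\omega_n .
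\]
We have $0\le L^t\omega_n\le\sigma^t\|\omega_1\|_ww$, so the series converges in $C_w(\sZ)$, uniformly in $n$. Each term decreases to zero as $n\to\infty$, by $t$ applications of \eqref{eq:dini}. Hence $R_n\downarrow0$. Integrating term by term gives
\[
PR_n\le\sum_{t=0}^\infty L^{t+1}\omega_n=R_n-\omega_n .
\]
Adding this to \eqref{eq:loss} yields \eqref{eq:super} with $u_n\coloneqq v+R_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By Lemma~\ref{lem:cont}, we may apply Lemma~\ref{lem:key} with $P=\beta\eta$, $b=c$ and $\sigma=\alpha\beta$. By \eqref{eq:growth}, $\beta^N\cE_z^\pi w(z_N)\le\sigma^Nw(z)\to0$ for every $\pi$ and $z$. Let $N\to\infty$ in \eqref{eq:tel} with $\gamma=\beta$. For $u=v$, \eqref{eq:sub} gives $J(\pi,\cdot)\ge v$ for every $\pi$. For $u=u_n$ and $\pi=q_n$, \eqref{eq:super} gives $J(q_n,\cdot)\le u_n$. By \eqref{eq:order},
\[
v\le J^*\le J_n^*\le J(q_n,\cdot)\le u_n .
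\]
The continuous functions $u_n-v$ decrease to zero, and by (F2) they do so uniformly on compact sets.
\end{proof}

\begin{remark}
The proof shows that $J^*=v$. Applied to MDP$_n$, this identifies $J_n^*$ with the fixed point of the Bellman operator of that model, which is how $J_n^*$ is introduced in \cite{SYL}.
\end{remark}

\begin{remark}
The only property of the quantizer $q_n$ that was used is \eqref{eq:loss}. If a deterministic stationary policy $f^*$ is discount optimal from every state, then conditioning on the first step gives $G=v$ along $f^*$. Rounding $f^*(z)$ to the first nearest point of $\Lambda_n$ therefore gives a quantizer satisfying \eqref{eq:loss}, and Theorem~\ref{thm:disc} holds for this choice of $q_n$ as well.
\end{remark}

\section{Near Optimality for the Average Cost}
\label{sec:avg}

For the average cost, the growth condition is replaced by drift and minorization conditions.

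\begin{assumption}\label{as:avg}
All parts of Assumption~\ref{as:disc} other than \eqref{eq:growth} hold. There are a probability measure $\lambda$ on $\sZ$, a continuous $\phi:\sZ\times\sA\to[0,\infty)$ and $\alpha\in(0,1)$ with
\begin{itemize}
\item[(e)] $\eta w\le\alpha w+\lambda(w)\phi$ on $\sZ\times\sA$;
\item[(f)] $\eta(\,\cdot\,|z,a)\ge\phi(z,a)\lambda(\,\cdot\,)$ as measures, for every $(z,a)$;
\item[(g)] $\lambda(w)<\infty$.
\end{itemize}
\end{assumption}

This is \cite[Assumption~4.1]{SYL} without its condition (h), which requires $\int\phi(z,f(z))\lambda(dz)>0$ for every measurable $f:\sZ\to\sA$. The next theorem therefore contains \cite[Theorem~4.2]{SYL}.

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{as:avg}, $V^*$ and all $V_n^*$ are finite constants, and $V_n^*\to V^*$. Moreover, for every $\varepsilon>0$ and all sufficiently large $n$, some $q_n\in\Q(\Lambda_n)$ satisfies $V(q_n,\cdot)\le V^*+\varepsilon$ on $\sZ$.
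\end{theorem}

\begin{proof}
Comparing total masses in (f) gives $\phi\le1$. Iterating (e) then gives $\cE_z^\pi w(z_t)\le w(z)+\lambda(w)/(1-\alpha)$ for all $\pi$, $z$ and $t$. Thus all average costs are finite, and \eqref{eq:tel} with $\gamma=1$ shows that
\begin{equation}\label{eq:avg}
V(\pi,z)=\limsup_{N\to\infty}\frac1N\,\cE_z^\pi\sum_{t=0}^{N-1}(c+\eta u-u)(z_t,a_t)\qquad\text{for every }u\in C_w(\sZ).
\end{equation}

Let $\rho=\inf_zV^*(z)$ and fix $r>\rho$. The kernel $P(\,\cdot\,|z,a)=\eta(\,\cdot\,|z,a)-\phi(z,a)\lambda(\,\cdot\,)$ is nonnegative by (f), and $Pw\le\alpha w$ by (e). For $u\in C_w(\sZ)$, the function $Pu=\eta u-\lambda(u)\phi$ is continuous by Lemma~\ref{lem:cont} and (g). Lemma~\ref{lem:key} with $b=c-r$ therefore provides $u_n\downarrow v$ and $q_n$ with
\begin{align}
c+\eta v-v&\ge r+\lambda(v)\phi&&\text{on }\sZ\times\sA,\label{eq:sub2}\\
c+\eta u_n-u_n&\le r+\lambda(u_n)\phi&&\text{along }q_n.\label{eq:super2}
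\end{align}
If $\lambda(v)\ge0$, then \eqref{eq:avg} and \eqref{eq:sub2} give $V(\pi,z)\ge r$ for all $\pi$ and $z$, contradicting $r>\rho$. So $\lambda(v)<0$. By dominated convergence, $\lambda(u_n)<0$ for all large $n$. For these $n$, \eqref{eq:order}, \eqref{eq:avg} and \eqref{eq:super2} give
\[
\rho\le V^*\le V_n^*\le V(q_n,\cdot)\le r\quad\text{on }\sZ.
\]
Since $r>\rho$ was arbitrary, $V^*\equiv\rho$ and $V_n^*\to\rho$, and $r=\rho+\varepsilon$ gives the last assertion. Finally, each MDP$_n$ itself satisfies Assumption~\ref{as:avg}, so $V_n^*$ is constant by what was just proved for $V^*$.
\end{proof}

\begin{remark}
The shift by $r$ matters. The proof in the arXiv version of \cite{SYL} treats the fixed point of $u\mapsto\min_a(c+Pu)$, with no shift, as a solution $h$ of the ACOE $\rho+h=\min_a(c+\eta h)$. This is valid for constant $\phi$, but not in general. Take $\sZ=\{0,1\}$, one action, $c=w=1$, $\eta(\,\cdot\,|z)=\lambda$ uniform, $\phi(0)=1$ and $\phi(1)=\alpha=1/2$. Conditions (e)--(h) hold and every solution of the ACOE is constant, whereas the fixed point takes the values $1$ and $5/3$. The proof above does not use this identification, and it confirms the theorem of \cite{SYL} as stated.
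\end{remark}

\section{Application to Partially Observed Models}
\label{sec:pomdp}

Consider a partially observed MDP with Borel state, action and observation spaces. Denote its state space by $\sX$, its transition probability by $p(\,\cdot\,|x,a)$, its observation channel by $O(\,\cdot\,|x)$, and its cost by $\tilde c\ge0$. The associated belief-MDP has as its state the conditional law of $x_t$ given the observations and past actions. Thus $\sZ$ is the space of probability measures on $\sX$ with the weak topology, $\eta$ is the transition probability of the filter, and $c(z,a)=\int\tilde c(x,a)z(dx)$. The following consequence is obtained exactly as in \cite[Section~5]{SYL}. The two results quoted in its proof serve only to check Assumption~\ref{as:disc}.

\begin{theorem}
Suppose that $\sA$ is compact, $\tilde c$ is bounded and continuous, $p$ is weakly continuous in $(x,a)$, and $O$ is continuous in total variation in $x$. Then the discounted value functions of the belief-MDP satisfy $J_n^*\to J^*$ uniformly on compact subsets of $\sZ$.
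\end{theorem}

\begin{proof}
Feinberg, Kasyanov and Zgurovsky \cite{FKZ} proved that $\eta$ is weakly continuous whenever $p$ is weakly continuous and $O$ is continuous in total variation. By \cite[Proposition~7.30]{BS}, $c$ is bounded and continuous whenever $\tilde c$ is. Hence Theorem~\ref{thm:disc} applies with $w=1$ and $\alpha=1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The errors $J_n^*-J^*$ need not be monotone in $n$, because the nets need not be nested. The proof is short because they are dominated by a monotone sequence of continuous functions. Under Assumption~\ref{as:disc},
\[
0\le J_n^*-J^*\le\sum_{t=0}^\infty L^t\omega_n\downarrow0 .
\]
The bound depends only on the original model and the mesh $1/n$, so the convergence is also uniform over the choice of nets. We claim no rate of convergence; a rate would require quantitative information on $\omega_n$. The average cost problem for belief-MDPs that fail Assumption~\ref{as:avg}, raised in \cite[Section~6]{SYL}, is not addressed here.

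\begin{thebibliography}{99}

\bibitem{SYL}
N.~Saldi, S.~Y\"uksel, T.~Linder, Near optimality of quantized policies in stochastic control under weak continuity conditions, J. Math. Anal. Appl. 435 (2016) 321--337. Statement numbers refer to arXiv:1410.6985.

\bibitem{SLYbook}
N.~Saldi, T.~Linder, S.~Y\"uksel, Finite Approximations in Discrete-Time Stochastic Control, Birkh\"auser, 2018.

\bibitem{KSY}
A.~D. Kara, N.~Saldi, S.~Y\"uksel, Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity, J. Mach. Learn. Res. 24~(199) (2023) 1--34.

\bibitem{KYavg}
A.~D. Kara, S.~Y\"uksel, Approximations and learning for continuous state and action MDPs under average cost criteria, arXiv:2308.07591.

\bibitem{Lan}
H.-J. Langen, Convergence of dynamic programming models, Math. Oper. Res. 6 (1981) 493--512.

\bibitem{KYrob}
A.~D. Kara, S.~Y\"uksel, Robustness to incorrect system models in stochastic control, SIAM J. Control Optim. 58 (2020) 1144--1182.

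\bibitem{DMS}
P.~K. Dutta, M.~K. Majumdar, R.~K. Sundaram, Parametric continuity in dynamic programming problems, J. Econom. Dynam. Control 18 (1994) 1069--1092.

\bibitem{Veg}
O.~Vega-Amaya, The average cost optimality equation: a fixed point approach, Bol. Soc. Mat. Mexicana 9 (2003) 185--195.

\bibitem{Whi}
W.~Whitt, Approximations of dynamic programs, I, Math. Oper. Res. 3 (1978) 231--243.

\bibitem{BMNO}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, Y.~Ouyang, Model approximation in MDPs with unbounded per-step cost, arXiv:2402.08813.

\bibitem{DHP}
L.~Denis, M.~Hu, S.~Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011) 139--161.

\bibitem{Din}
W.~Dinkelbach, On nonlinear fractional programming, Management Sci. 13 (1967) 492--498.

\bibitem{HL}
O.~Hern\'andez-Lerma, J.~B. Lasserre, Further Topics on Discrete-Time Markov Control Processes, Springer, 1999.

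\bibitem{FKZ}
E.~A. Feinberg, P.~O. Kasyanov, M.~Z. Zgurovsky, Partially observable total-cost Markov decision processes with weakly continuous transition probabilities, Math. Oper. Res. 41 (2016) 656--681.

\bibitem{BS}
D.~P. Bertsekas, S.~E. Shreve, Stochastic Optimal Control: The Discrete Time Case, Academic Press, 1978.

\end{thebibliography}

\end{document}
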